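# A Coding Theorem for Self-Routing Switching Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— By Shannon's counting argument, a network of $2\times2$ switches needs about $N\log_2N$ switches to permute $N$ packets. The Beneš network meets this bound in $2\log_2N-1$ stages, but relies on a central controller. We show that the controller is asymptotically unnecessary if switches may rewrite headers. Each switch applies a fixed deterministic rule to the two headers that it receives. We count all switches and stages, including those used for control, but not the logic inside a switch. The following results hold for every fixed $\varepsilon>0$ and all large $N$.**

**1. There is a self-routing network with at most $(1+\varepsilon)N\log_2N$ switches and $(2+\varepsilon)\log_2N$ stages that delivers every permutation without loss. Its headers have at most $N^\varepsilon$ bits.**

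**2. With headers of polylogarithmic length, the same numbers of switches and stages, on at most $(1+\varepsilon)N$ lines, deliver all but a vanishing fraction of every permutation.**

**3. With headers of polylogarithmic length, $(1+\varepsilon)N\log_2N$ switches deliver every permutation without loss in $O(\log N)$ stages.**

**4. Rewriting is necessary for the second result. For some absolute constant $c>0$, a network with at most $(1+c)N$ lines and $(2+c)\log_2N$ stages, whose switches see only destination addresses, loses on average at least a fraction $c$ of a random permutation.**

## I. Introduction

Lee [1] argued that packet switching obeys laws parallel to those of information transmission. One of his main examples compares deflection routing with random coding. In a Markov model of the cascaded Clos network, the loss probability falls exponentially with the number of stages, as the error probability of a code does with its length. The noisy channel coding theorem, however, also gives the exact rate at which reliable communication is possible. This paper determines that rate for self-routing networks.

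An upper limit is due to Shannon [2]. A $2\times2$ switch has two states, so $\log N!\sim N\log N$ switches are needed to realize all permutations. (Logarithms are to base 2.) With $N/2$ switches per stage, this means about $2\log N$ stages, or half an address bit per stage. The networks of Beneš [3] and Waksman [4] attain the limit. Their routes are computed from the entire permutation, which takes $O(\log^2N)$ steps by the standard parallel algorithm [5]. The question is whether the limit can be attained in one forward pass, with every switch setting itself.

***Earlier self-routing networks***. Sorting networks are self-routing. Batcher's network [6] has $\Theta(\log^2N)$ stages. The network of Ajtai, Komlós and Szemerédi [7] has $O(\log N)$ stages, about $1830\log N$ in Chvátal's version [8]. Leighton and Plaxton [9] sort most permutations in about $7.44\log N$ stages. No network that sorts all inputs can reach Shannon's limit, because it needs $(1.12-o(1))N\log N$ comparators and about $3.27\log N$ stages [10].

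The order $N\log N$ is also achieved, under various cost measures and guarantees, by the dual shuffle-exchange network of Liew and Lee [11] and by the networks in [12]–[14]. To our knowledge, no earlier self-routing network of logarithmic depth achieves Shannon's constant.

***Self-routing with rewritable headers***. The switches in [11] rewrite the routing tag of a deflected packet. We allow rewriting in general, which makes a switch more powerful than a comparator. The obvious design in this model sends all addresses to all lines and then uses a Beneš network. It takes about $3\log N$ stages. Table I compares it with our results. Theorem 3 is the main theorem.

| Network | Switches | Stages | Header bits | Worst-case loss |
|---|---|---|---|---|
| Beneš | $\sim N\log N$ | $\sim2\log N$ | central control | none |
| Broadcast, then Beneš | $\sim1.5N\log N$ | $\sim3\log N$ | $O(N\log N)$ | none |
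| Theorem 2 | $(1+\varepsilon)N\log N$ | $(2+\varepsilon)\log N$ | polylogarithmic | $o(N)$ packets |
| Theorem 3 | $(1+\varepsilon)N\log N$ | $(2+\varepsilon)\log N$ | $N^\varepsilon$ | none |
| Theorem 4 | $(1+\varepsilon)N\log N$ | $O(\log N)$ | polylogarithmic | none |

TABLE I. CENTRAL CONTROL AND SELF-ROUTING

***Outline of the construction***. A main fabric resolves addresses at almost half a bit per stage and deflects a few packets. Suppose a packet is deflected with $\log n$ address bits unresolved. About $2\log n$ stages then remain. We spend half of them concentrating the deflected packets, and the other half routing them at a full bit per stage with a random code.

Several ingredients have precedents. The main fabric is a form of dilated banyan [15]. Its wiring is a standard random extractor [17], and random wiring was used for rearrangeable networks in [16]. Sending control ahead of data is familiar from [18]. The concentrator works in rounds on an expander, in the spirit of [14], [19]. The layered random choices of the second router are related to the networks of [21], and its decoding uses the unique-neighbor principle behind expander codes [20], which Lee also connected with route assignment [1].

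Section II defines the model and recalls Shannon's bound. Section III constructs the main fabric, and Section IV recovers the deflected packets. Section V proves the lower bound for switches that do not rewrite headers, and Section VI concludes.

## II. Self-Routing Networks and Shannon's Bound

### A. Network Model

***Definition** 1:* A *network* has $W\ge N$ lines and $L$ stages. Each stage consists of switches on disjoint pairs of lines. A switch in the *bar* state leaves the contents of its lines in place, and one in the *cross* state interchanges them. There are $N$ designated input lines and $N$ designated output lines. The inputs receive packets whose destinations form a permutation of the outputs, and the other lines start empty. A packet is *lost* if it does not end on its destination line.

***Definition** 2:* In a *self-routing* network every line, occupied or empty, carries a binary *header*. Initially the header of an input is the destination of its packet, and all other headers are null. Each switch has its own fixed function, which maps the two incoming headers to its state and the two outgoing headers. The network is *stateless* if headers travel unchanged with the contents of their lines.

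Packets are never copied, and there is no feedback or randomness during operation. Any acyclic interconnection of switches fits the model, with each unused input port starting a new line. We write $P_{loss}$ for the expected fraction of lost packets under a uniformly random permutation.

***Theorem** 1 (Shannon's bound):* A network with $S$ switches, even under central control, satisfies
$$S\ge(1-P_{loss})N\log N-O(N). \tag{1}$$

*Proof:* The permutation is determined by the switch states, the set of inputs whose packets are lost, and the destinations of those packets. Taking entropies gives $\log N!\le S+N+P_{loss}N\log N$. □

Thus, if every stage has at most $(1+o(1))N/2$ switches, vanishing loss requires $L\ge(2-o(1))\log N$.

### B. Building Blocks

1) A *tree* with $n$ leaves has $n-1$ switches and $\lceil\log n\rceil$ stages. It can steer a packet to a chosen leaf or collect a single packet from its leaves. It can also distribute or collect headers.

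2) An *exchange* on $2^j$ lines is a butterfly of $j$ stages whose switches stay in the bar state and copy both incoming headers to both outputs. Afterwards every line knows all $2^j$ headers, so all lines can compute the same route assignment. An exchange on any $n$ lines takes at most $\log n+2$ stages. The lines beyond the largest power of two pass their headers in at the start and receive the result at the end.

3) A *Beneš network* on $n$ lines realizes every permutation in at most $2\lceil\log n\rceil-1$ stages (see [22] for arbitrary $n$). Once routes have been computed, it can be driven by *tags*, which list the switch states along each route.

## III. Self-Routing with Vanishing Loss

Let $B=2^b$ and $D=2^d$, where $d\ge1$, $D^2\le B$ and $B^5\le N$. Put
$$\eta=\sqrt{\ln(2eB)/D}. \tag{2}$$
A Beneš network on $BD$ lines can separate packets according to a $b$-bit digit in fewer than $2(b+d)$ stages. This is nearly half a bit per stage when $d\ll b$. We must ensure that each such network receives about $D$ packets with each digit, for every permutation, and that its routes are known in time.

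### A. Balanced Wiring

***Lemma** 1:* For every $m\ge1$ there are maps $g_1,\dots,g_D:[mB]\to[m]$, each exactly $B$-to-one, with the following property. Let $f:[mB]\to[0,1]$ satisfy $\sum_if(i)\le m$, and put $F(j)=\sum_{t}\sum_{i:\,g_t(i)=j}f(i)$. Then
$$\sum_{j}\,(F(j)-D)^+\le\eta mD, \tag{3}$$
where $x^+=\max(x,0)$.

*Proof:* The left side is convex and nondecreasing in $f$. It therefore suffices to consider the indicator of a set $I$ of size $m$. The left side is then the maximum, over $J\subseteq[m]$, of
$$\sum_{t=1}^D\big(|\{i\in I:g_t(i)\in J\}|-|J|\big).$$
Choose the maps independently and uniformly. Each count is hypergeometric with $m$ draws and mean $|J|$. By Hoeffding's inequality and his comparison of sampling with and without replacement [23], the sum exceeds $\eta mD$ with probability at most $\exp(-2\eta^2mD)=(2eB)^{-2m}$. There are at most $(eB)^m2^m$ pairs $(I,J)$. □

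### B. The Main Fabric

Choose $s$ with $B^{s+4}\le N<B^{s+5}$, and round $N$ up to a multiple of $B^{s+3}$. The added inputs are treated as carrying dummy packets addressed to the added outputs. This increases $N$ by a factor of at most $1+1/B$, which is $1+o(1)$ in all our applications. We keep the symbol $N$ for the rounded value.

The fabric uses $N$ *data lines* and is organized as a $B$-ary tree. A *node* of level $i$ has $n=N/B^i$ lines and is responsible for an interval of $n$ destinations. Its children divide this interval equally, and the *digit* of a packet names the child that contains its destination.

Packets are initially *live*, and some become *deflected*. Every live packet in a node will be addressed to that node's interval. In particular, at most $n/B$ of them have any given digit.

The lines of a node of level $i<s$ are divided into *pieces* of $P=BD^2$ lines. The number of pieces is $mB$, where $m=n/(B^2D^2)$ is an integer.

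---

The splitting algorithm:

- **Step 1.** Divide each piece into $BD$ groups of $D$ lines, and pass each group through a Beneš network. The $t$-th outputs of these groups form *bundle* $t$ of the piece. Choose the routes so that, if the piece has $x$ live packets with some digit, each bundle gets at most $\lceil x/D\rceil$ of them. Wire bundle $t$ of piece $p$ to *cluster* $g_t(p)$, using Lemma 1. Each of the $m$ clusters receives $BD$ bundles, or $B^2D^2$ lines.

- **Step 2.** In each cluster, keep up to $P$ live packets with each digit and declare the excess deflected.

- **Step 3.** Divide each cluster into $B^2D$ groups of $D$ lines, and pass each group through a Beneš network. Wire the outputs to $BD$ *modules* of $BD$ lines, using Lemma 1 with $BD$ in place of $m$. In each module, keep up to $D$ live packets with each digit and declare the excess deflected. The routes in each cluster are chosen to minimize this excess.

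- **Step 4.** Pass each module through a Beneš network with $D$ outputs reserved for each digit. Live packets go to outputs of their digit, and deflected packets take any remaining outputs. The $BD\cdot D=P$ outputs of a cluster for digit $c$ form one piece of child $c$.

---

Ties are broken by fixed rules. A node of level $s$ has at most $B^5$ lines. It uses an exchange and a Beneš network to deliver all its live packets.

***Lemma** 2:* Step 1 is always feasible, and a node with $n$ lines deflects at most $4\eta n$ packets.

*Proof:* For one piece, form the bipartite multigraph in which each live packet is an edge from its group to its digit. Split a digit of degree $x$ into $\lceil x/D\rceil$ vertices of degree at most $D$. By König's theorem the edges have a proper coloring with $D$ colors. Sending color $t$ to bundle $t$ gives the routes of Step 1.

For Step 2, fix a digit, and let $f(p)$ be the number of its live packets in piece $p$, divided by $P$. Then $\sum_pf(p)\le n/(BP)=m$. Cluster $j$ receives at most $BD\,(F(j)+1)$ of these packets, and $P=BD\cdot D$. By (3), the excess is at most $BD(\eta mD+m)$. Summing over the digits, Step 2 deflects at most $(\eta+1/D)n$ packets.

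For Step 3, fix a cluster. Let $f_c$ give the number of live packets with digit $c$ in each group, divided by $D$. Its sum is at most $P/D=BD$, so Lemma 1 applies and gives a function $F_c$ on the modules.

Permute the groups independently and uniformly. Let $Y_{jc}$ count the live packets with digit $c$ in module $j$, so that $E[Y_{jc}]=F_c(j)$. This count is a sum of indicators that are independent between groups and nonpositively correlated within a group. Its variance is therefore at most its mean. Hence some choice of routes satisfies
$$\sum_{j,c}(Y_{jc}-F_c(j))^2\le\sum_{j,c}F_c(j)\le B^2D^2 .$$
There are $B^2D$ pairs $(j,c)$. By (3) and the Cauchy–Schwarz inequality,
$$\sum_{j,c}(Y_{jc}-D)^+\le\sum_{j,c}(F_c(j)-D)^++\sum_{j,c}|Y_{jc}-F_c(j)|\le(\eta+D^{-1/2})B^2D^2 .$$
Sum over the clusters and use $1/D\le D^{-1/2}\le\eta$. □

### C. Control Ahead of Data

If packets stopped for an exchange at every level, the fabric would need at least $3b$ stages per digit. Instead, a small number of control lines simulate the fabric before the packets arrive.

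***Lemma** 3:* The main fabric can be made self-routing with headers of $O(B^5\log N)$ bits and at most $(s+1)N/D$ additional lines, which meet $O(sN)$ switches. Step 4 of level $i$ ends by stage $i(2b+7d)+O(b)$ and is followed by one unused stage. The whole fabric has at most $s(2b+7d)+O(b)$ stages.

*Proof:* Each piece of level 0 performs an exchange on its own lines and then carries out Step 1. Each bundle passes the list of its addresses to a new *control line*. This takes $t_0=O(b)$ stages.

Let *section* $i$ consist of Steps 2–4 of level $i$, the unused stage, and Step 1 of level $i+1$ if $i+1<s$. Every piece of level $i+1$ comes from a single cluster of level $i$. Therefore all routes of section $i$ within a cluster are determined by the contents of that cluster.

Suppose that the control line of each bundle entering a cluster knows the addresses and the live status of the packets in that bundle. The $BD$ control lines of the cluster perform an exchange in $b+d$ stages. Each can then compute the entire section for this cluster, including the contents of its outgoing bundles. There are $B$ outgoing pieces with $D$ bundles each, so we assign one control line to each outgoing bundle. This restores the supposition at the next level.

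Before moving on, each control line spends one stage handing the tags for its incoming bundle to a tree with $B$ leaves. Each leaf holds the tags and live status for $D$ data lines. This information is ready for section $i$ by stage
$$t_0+(i+1)(b+d+1)+b. \tag{4}$$
A leaf passes it to one of its $D$ data lines through a switch in the bar state. An exchange of $d$ stages informs the others.

The data lines thus need at most
$$(1+d)+(2d-1)+(2b+2d-1)+1+(2d-1)<2b+7d$$
stages for a section. Start section $i$ after stage $t_0+(2b+d+1)+i(2b+7d)$. This is no earlier than (4), so the tags are always ready. The nodes of level $s$ take $O(b)$ further stages.

There are $N/(BD)$ control lines, and the trees use $N/D$ lines per level. These lines meet $O(N)$ switches per level. No header describes more than $O(B^5)$ packets. □

***Theorem** 2:* Fix $\varepsilon>0$ and $a\ge1$. For all large $N$ there is a self-routing network with at most $(1+\varepsilon)N$ lines, $(2+\varepsilon)\log N$ stages and $(1+\varepsilon)N\log N$ switches that loses at most $N/(\log N)^a$ packets of every permutation. Its headers have $(\log N)^{O(1)}$ bits, where the exponent depends on $\varepsilon$ and $a$.

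*Proof:* Let $D$ be the least power of two above $(\log N)^{2a+3}$, and let $B=D^k$ for a large constant $k$. By Lemma 2, at most $4\eta sN=o(N/(\log N)^a)$ packets are deflected, and all others are delivered. By Lemma 3, there are $(1+o(1))N$ lines and at most $(2+7/k+o(1))\log N$ stages. The number of switches is at most half the product of these two numbers. □

## IV. Recovery of Deflected Packets

The deflected packets of a node are few, but we have no control over their positions or destinations. We recover them with two networks. Each has $O(n)$ switches and about $\log n$ stages for the parameters of the main theorem. Both rely on the following random coding argument.

### A. Random Codebooks

A *codebook* assigns a list of $A$ codewords from an alphabet $\mathcal C$ to each *name*. An *instance* is a set of requests with distinct names. A symmetric relation specifies when a codeword used by one request *conflicts* with a codeword used by another.

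***Lemma** 4:* Consider a family of instances that is closed under taking subsets and has at most $U^{2t}$ instances of size $t$, where $U\ge3$. Suppose that in every instance, whenever all requests but one are given up to $A$ codewords each, a uniformly random codeword for the remaining request conflicts with one of them with probability at most $p\le1$. Suppose also that
$$(4p)^{A/2}\le U^{-3}. \tag{5}$$
Choose all entries of the codebook independently and uniformly. Then, with probability at least $1-1/(U-1)$, the requests of every instance can select codewords from their lists without conflict.

*Proof:* In an instance, call a list entry *clear* if it conflicts with no entry of any other request. It suffices that every nonempty instance have a clear entry. We can then select that entry, remove its request, and repeat.

Suppose an instance of size $t$ has no clear entry. The conflict graph on its $At$ entries has no isolated vertex. Two-color a spanning forest of this graph, and let $J$ be the larger color class. Then $|J|\ge At/2$, and every entry in $J$ conflicts with an entry outside $J$.

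For a fixed $J$, condition on the entries outside it. The entries in $J$ remain independent, so this event has probability at most $p^{At/2}$. There are at most $2^{At}$ choices of $J$. The total failure probability is at most
$$\sum_{t\ge1}U^{2t}(4p)^{At/2}\le\frac1{U-1}.\qquad\square$$

### B. Self-Routing Concentration

***Lemma** 5:* Fix an integer $q\ge7$ and let $N$ be large. Let $K\ge\log N$ be a power of two, let $Q=K^q$, and let $n\le N$ be a multiple of $QK$. Put
$$R=\left\lceil\frac{\log n}{(q-6)\log K}\right\rceil .$$
There is a self-routing network with $n$ inputs and at most $n/K^3$ exit lines that moves any set of at most $n/Q^6$ marked packets to exit lines. It has $O_q(nR)$ switches, headers of $O(Q\log N)$ bits, and at most
$$\frac q{q-6}\log n+O(\log Q) \tag{6}$$
stages, where the last constant is absolute.

*Proof:* Divide the inputs into *cells* of $K$ lines. Give each cell one control line, which learns through a tree whether the cell contains a marked packet. If so, the cell is *waiting*.

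In each of $R$ rounds the cells are arranged in $\beta=n/(QK)$ blocks of size $Q$. The cell in position $j$ of block $u$ takes position $j$ of block $\sigma_j(u)$ in the next round. We choose the permutations $\sigma_1,\dots,\sigma_Q$ so that
$$|\{(u,j):u\in Z,\ \sigma_j(u)\in Z'\}|<Kz\quad\text{whenever }1\le|Z|=|Z'|=z\le\beta/Q^4. \tag{7}$$
For independent random permutations, a given pair $Z,Z'$ violates (7) with probability at most
$$\binom{Qz}{Kz}\Big(\frac z\beta\Big)^{Kz}\le Q^{-2Kz}\le N^{-4z}.$$
There are at most $N^{2z}$ pairs, so suitable permutations exist.

In each round, each block has $Q/K^4$ new *ports* of $K$ exit lines. The total number of exit lines is $Rn/K^4\le n/K^3$, since $R\le K$.

Apply Lemma 4 with the $Q$ positions of a block as names and its ports as codewords. The instances are the sets of at most $Q/K^5$ positions, and equal codewords conflict. We may take $U=Q$, $A=12q$ and $p=A/K$. Then (5) holds as soon as $4A\le\sqrt K$.

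In each round, the control lines of a block perform an exchange. Call the block *heavy* if more than $Q/K^5$ of its cells are waiting. If it is not heavy, its waiting cells obtain distinct ports from the codebook and stop waiting.

Let $z_t$ be the number of heavy blocks in round $t$. Initially $z_1\le n/Q^6\le\beta/Q^4$. Every cell waiting in round $t+1$ comes from a heavy block of round $t$. Suppose $1\le z_t\le\beta/Q^4$. If $z_{t+1}\ge z_t$, then (7), applied to $z_t$ of the new heavy blocks, gives $Q/K^5<K$, which is false. So $z_{t+1}<z_t$, and we can enlarge the set of new heavy blocks to size $z_t$. Now (7) gives
$$z_{t+1}<z_tK^6/Q .$$
Consequently $z_R<n(K^6/Q)^R\le1$, and every waiting cell obtains a port.

The packets move only after the last round. Each control line returns its result to the lines of its cell through a tree. Each input has a tree leading to the corresponding line of each of its at most $RA$ possible ports, with one more leaf for an unmarked packet. Each exit line has a collecting tree with at most $Q$ leaves. At most one packet enters any collecting tree.

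The trees have $O_q(nR)$ switches and $O(\log Q)$ stages. The exchanges have $O(R(n/K)\log Q)=O_q(nR)$ switches and $R\log Q$ stages. This proves (6). □

### C. Routing at One Bit per Stage

In an ordinary banyan, the address of a packet dictates one link at every step, and contention cannot be avoided. Here each destination has a short random list of routes at every step. The lists are long enough to resolve all contention locally. They are also short enough that every line on which a packet might end can be wired to its output.

***Lemma** 6:* Fix $\delta>0$ and let $N$ be large. Let $K$ and $r$ be powers of two with $N^\delta\le r\le K$. Suppose that $n\le N$ and $\ell\ge1$ satisfy
$$n/K^3\le K^\ell,\qquad(Kr)^\ell\le n/K. \tag{8}$$
There is a self-routing network with $K^\ell$ inputs and $n$ outputs that delivers every set of packets with distinct destinations. It has $O_\delta(n)$ switches, at most $\log n+6\log K$ stages, and headers of $O(K\log N)$ bits.

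*Proof:* Note that $\ell\le1/\delta$. A *unit* has $K$ inputs and $r$ parallel $K\times K$ butterflies. A tree joins input $x$ of the unit to input $x$ of every butterfly. Let $\mathcal C$ be the set of $Kr$ outputs. There is one path from each input to each output, and it has $\log(Kr)$ stages.

A request is a pair $(x,y)$ of an input and a destination, and its name is $y$. An instance is a set of requests with distinct inputs and distinct destinations. Two codewords conflict if the corresponding paths share a link.

After $j$ butterfly stages, the path from $x$ to a random codeword is uniform over $r2^j$ links. Only $2^j$ inputs can reach these links. If each other input has at most $A$ paths, a conflict at this stage has probability at most $A/r$. Lemma 4 therefore applies with
$$U=N,\qquad A=\lceil12/\delta\rceil,\qquad p=(A\log K)/r,$$
since $4p\le N^{-\delta/2}$ for large $N$.

The network has $\ell$ layers of units. The lines after layer $i$ are indexed by $(u,c_1,\dots,c_i)\in[K]^{\ell-i}\times\mathcal C^i$. A unit of layer $i$ takes $K$ lines that differ only in the last coordinate of $u$. It deletes this coordinate and appends its output $c_i$.

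Layer $i$ uses its own independent codebook $\Gamma_i$. With probability $1-o(1)$, all $\ell$ codebooks satisfy Lemma 4. Then every packet passes through every layer, and a packet addressed to $y$ ends on one of the at most $A^\ell$ lines in
$$\Gamma_1(y)\times\dots\times\Gamma_\ell(y). \tag{9}$$

For a fixed final line, the number of destinations $y$ whose set (9) contains it is binomial, with mean at most $n(A/(Kr))^\ell\le K^3$. It exceeds $K^4$ with probability at most $(e/K)^{K^4}$. There are at most $N$ final lines, so we can fix good codebooks for which this never happens.

Join each final line to its possible destinations by a tree, and give each destination a collecting tree. These trees have $O(nA^\ell)=O_\delta(n)$ switches and at most $4\log K+O_\delta(1)$ stages. They are free of contention because the destinations are distinct.

It remains to supply the tags. Copy the input addresses into a second copy of the $\ell$ layers, which carries only headers. Inside a unit of this copy, every switch forwards everything it receives. Each output of the unit thus learns all its requests and computes the same conflict-free selection. It passes to the next layer only the address assigned to itself, if there is one.

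In one extra stage, output $x$ of the first butterfly also sends out the tag for input $x$ of the corresponding data unit. That input receives the tag in one stage. The data therefore follow one layer behind the headers.

The total number of stages is at most
$$(\ell+1)(\log(Kr)+1)+4\log K+O_\delta(1)\le\log n+6\log K .$$
By (8), the two copies of the layers have $O_\delta((Kr)^\ell\log K)=O_\delta(n)$ switches. □

### D. Self-Routing without Loss

***Theorem** 3 (Coding theorem for self-routing):* Fix $\varepsilon>0$. For all large $N$ there is a self-routing network, with headers of at most $N^\varepsilon$ bits, that delivers every permutation without loss and satisfies
$$S\le(1+\varepsilon)N\log N,\qquad L\le(2+\varepsilon)\log N .$$
Every stage has at most $(1+\varepsilon)N/2$ switches.

*Proof:* Let $k\ge14$ be a large constant. Let $K$ be the largest power of two not exceeding $N^{1/k^4}$, and put
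$$Q=K^k,\qquad D=Q^k,\qquad B=D^k\le N^{1/k}.$$
Let $r$ be the largest power of two not exceeding $K^{1/(2k^4)}$. Build the main fabric with these values of $B$ and $D$. It has $s\le2k$ levels.

Use the free stage after Step 4 to move every deflected packet from its data line to a new line. A node with $n$ data lines thus has $n$ new lines. By Lemma 2, they hold at most $4\eta n\le n/Q^6$ packets, all addressed to the interval of this node.

Concentrate these packets by Lemma 5 with $q=k$. The lemma applies because $QK$ divides $B^3$, which divides $n$. Choose $\ell$ with $n/K^3\le K^\ell<n/K^2$. Then $\ell\le2k^4$, so $r^\ell\le K$ and (8) holds. Feed the exit lines into the network of Lemma 6.

Each destination now has one line from the main fabric and one from a recovery network at each of the $s$ levels. Its packet arrives on exactly one of these lines, and the others are empty. A collecting tree completes the delivery.

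We next count stages. For a node of level $i$ we have $\log n=\log N-ib$. By Lemmas 3, 5 and 6, its recovery network ends by stage
$$\Big(2+\frac7k\Big)ib+\Big(\frac k{k-6}+1\Big)(\log N-ib)+O(b)\le\big(2+O(1/k)\big)\log N .$$
The main fabric obeys the same final bound.

At most $N/2$ switches in each stage join two data lines of the main fabric. Call all other switches *auxiliary*. Since $R=O_k(1)$, the recovery network of a node has $O_k(n)$ switches. There are therefore $O_k(N)$ auxiliary switches in all, and $S\le(1+O(1/k))N\log N$.

Only a bounded number of stages contain more than $\varepsilon N/4$ auxiliary switches. Splitting each of these into a bounded number of stages enforces the limit per stage. The headers have $O(B^5\log N)\le N^{6/k}$ bits. Taking $k$ large proves the theorem. □

By Theorem 1, the leading constant in $S$ is optimal among all networks. The leading constant in $L$ is optimal among networks with $(1+o(1))N/2$ switches per stage.

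If the last few packets may take longer, short headers suffice.

***Theorem** 4:* Fix $\varepsilon>0$. For all large $N$ there is a self-routing network with at most $(1+\varepsilon)N\log N$ switches, $O(\log N)$ stages and headers of $(\log N)^{O_\varepsilon(1)}$ bits that delivers every permutation without loss.

*Proof:* Start with the network of Theorem 2, using $\varepsilon/2$ and $a=43$. At its end, each of the $N$ output lines holds a packet, counting dummy packets. Mark those on the wrong line. The set of lines holding marked packets equals the set of their destinations.

Apply Lemma 5 with $q=7$ and with $K$ the least power of two above $\log N$. There are at most $N/K^{42}$ marked packets, and $K^8$ divides $B$, so the hypotheses hold. On the exit lines, sort the marked packets by the numbers of the lines from which they came, placing empty lines last. We use the network of [7], which sorts $v$ keys in $O(\log v)$ stages on $v$ lines. Call the concentrator followed by this sorter $\mathcal G$.

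Now sort again by destination, and then apply the mirror image of $\mathcal G$ with the same switch states. Each state can be carried to its mirror switch on a new line, using two extra switches. The packet with the $j$-th smallest destination is returned to the $j$-th smallest marked line, which is its destination. Unmarked packets return to their own lines.

The added part has $O(\log N)$ stages and $O(N\log N/\log\log N)$ switches. □

## V. The Limit of Stateless Switching

A stateless switch may apply any rule to its two destination addresses. Comparators are a special case, as is deterministic deflection routing with priorities based on addresses. No choice of such rules can match Theorem 2.

***Theorem** 5:* There is a constant $c>0$ such that, for all large $N$, every stateless network with $W\le(1+c)N$ and $L\le(2+c)\log N$ has $P_{loss}\ge c$.

*Proof:* Otherwise there is a sequence of stateless networks with $N\to\infty$, $W=(1+o(1))N$, $L\le(2+o(1))\log N$ and $P_{loss}=o(1)$. We will show that their paths must have nearly maximal entropy and must also be predictable.

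Add a line if necessary to make $W$ even. Fill the empty lines with distinctly labelled dummy packets, which the switches treat as empty. Real packets are labelled by their destinations. In each stage, pair the idle lines by switches fixed in the bar state. There are now $S=WL/2$ switches, each carrying two packets.

*1) The states are almost uniform.* Let $X_t$ be the arrangement of packets after stage $t$. Let $\omega_t$ be the states of that stage, and $\omega=(\omega_1,\dots,\omega_L)$. Only $o(N)$ packets are lost or dummy on average, so $H(X_L)=o(N\log N)$. Since $(X_L,\omega)$ determines the permutation,
$$H(\omega\mid X_L)\ge(1-o(1))N\log N\ge S-o(S). \tag{10}$$
In particular, $L=(2+o(1))\log N$.

The arrangement $X_t$ determines, and is determined by, $(X_L,\omega_{t+1},\dots,\omega_L)$. By the chain rule, the nonnegative numbers $\delta_t=W/2-H(\omega_t\mid X_t)$ therefore sum to $o(S)$.

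Fix an integer $k$. The *cone* $C_e$ of a switch $e$ in stage $t\le L-k$ consists of $e$ and the switches reachable from it in the next $k$ stages. Shearer's inequality [24] has the following form. If each of a collection of random bits belongs to at most $\Delta$ of some given subsets, then the entropy deficits of these subsets sum to at most $\Delta$ times the deficit of the collection. Hence
$$\sum_{e\text{ in stage }t}\big(|C_e|-H(\omega_{C_e}\mid X_{t+k})\big)\le2^k(\delta_t+\dots+\delta_{t+k}).$$

Call $e$ *good* for a value of $X_{t+k}$ if, given that value, every setting of $C_e$ has probability within a factor 2 of $2^{-|C_e|}$. If $e$ is not good, Pinsker's inequality [25] bounds its deficit below by a positive constant depending only on $k$. The expected number of switches that are not good is thus $o(S)$.

*2) The moves are predictable.* Write $p\succ_eq$ if $e$ sends packet $p$ to its first output for both orders in which $p$ and $q$ can arrive. This relation is well defined because the switch is stateless. We cannot have both $p\succ_eq$ and $q\succ_ep$.

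Suppose $e$ is good. Together with $X_{t+k}$, each setting of $C_e\setminus\{e\}$ determines the packets $p,q$ on the first and second outputs of $e$. Both states of $e$ have positive probability, so $p\succ_eq$.

It follows that paths from the two outputs of $e$ cannot meet within the cone. If they did, some setting would realize both paths up to their first common switch. Flipping that switch would interchange $p$ and $q$.

This is a property of the wiring alone, so it holds for all but $o(S)$ switches. Each switch belongs to at most $2^{k+1}$ cones. Therefore all but $o(S)$ cones consist entirely of such switches, and these cones are complete binary trees.

Let $e$ be good and let its cone be such a tree. Let $\mathcal X$ and $\mathcal Y$ be the sets of $2^k$ packets that lie, after stage $t+k$, on the lines descending from its first and second outputs. Every pair from these sets occurs on the outputs of $e$ for some setting. Hence
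$$p\succ_eq\quad\text{for all }p\in\mathcal X,\ q\in\mathcal Y. \tag{11}$$

Let $\Pi_p$ denote the path of packet $p$, and $\Pi_Z$ the paths of the packets in a set $Z$. Form a sample $V$ by including each packet independently with probability $\theta=1/10$. Suppose we know $\Pi_{V\setminus\{p\}}$ and see $p$ enter $e$. We guess that $p$ takes the first output if and only if $p\succ_eq$ for every sampled $q\ne p$ in $\mathcal Y$.

By (11), the guess is correct when $p$ takes the first output. When $p$ takes the second output, it belongs to $\mathcal Y$, and it equals any particular member with probability at most $2^{1-k}$.

For any integer $j\ge1$, fewer than $2j$ members $p$ of $\mathcal Y$ have fewer than $j$ other members $q$ with $p\not\succ_eq$. Indeed, if there are $u$ such members, then counting pairs among them gives $\binom u2\le u(j-1)$. The guess is therefore wrong with probability at most
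$$4j\,2^{-k}+(1-\theta)^j .$$
Choose $j$, and then $k$, to make this less than $1/100$.

The exceptional switches add $o(1)$ to the average error probability. A path is determined by its first line and $L$ binary moves. By Fano's inequality and the concavity of the binary entropy function $h$,
$$E_V\sum_pH(\Pi_p\mid\Pi_{V\setminus\{p\}})\le W\log W+WL\,\big(h(0.01)+o(1)\big). \tag{12}$$

*3) The two estimates conflict.* For a fixed set $Z$ of packets, let $G(Z)=H(\Pi_Z\mid X_L)$, and let $T(Z)$ be the expected number of switches that they visit. Tracing their paths backwards from $X_L$ takes one bit per visited switch, so $G(Z)\le T(Z)$. Their paths also determine the states of the visited switches, so
$$H(\omega\mid X_L)\le G(Z)+S-T(Z).$$
By (10), $G(Z)=T(Z)-o(S)$, uniformly in $Z$.

Let $V'$ be an independent copy of $V$. A switch avoids $V$ with probability $(1-\theta)^2$, and avoids $V\cup V'$ with probability $(1-\theta)^4$. Thus
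$$E\big[G(V\cup V')-G(V)\big]\ge\big((1-\theta)^2-(1-\theta)^4\big)S-o(S)\ge\theta(1-\theta)^3WL-o(S).$$
By subadditivity of entropy, the left side is at most $\theta$ times the left side of (12). Dividing by $\theta WL$ gives
$$0.729\le\frac{\log W}{L}+h(0.01)+o(1)\le0.5+0.081+o(1),$$
a contradiction. □

## VI. Conclusion

Lee's parallel between routing and coding extends to the exact rate. With $(1+o(1))N/2$ switches per stage, no network can reliably resolve more than half an address bit per stage. Self-routing networks with rewritable headers approach this rate for every permutation and without loss. On $(1+o(1))N$ lines, rewriting still approaches the rate with vanishing loss, whereas stateless switching stays a fixed distance below it.

Like the channel coding theorem, these are asymptotic existence results. The wiring and codebooks are obtained by random selection, the required values of $N$ are very large, and header processing is not counted.

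Two questions remain open. We have not obtained zero loss, polylogarithmic headers and $(2+\varepsilon)\log N$ stages in the same network; each of Theorems 2–4 gives two of these three properties. We have also not determined the exact rate of stateless switching.

## References

[1] T. T. Lee, "The mathematical parallels between packet switching and information transmission," arXiv preprint, Oct. 2006.

[2] C. E. Shannon, "Memory requirements in a telephone exchange," *Bell Syst. Tech. J.*, vol. 29, 1950.

[3] V. E. Beneš, *Mathematical Theory of Connecting Networks and Telephone Traffic*. Academic Press, 1965.

[4] A. Waksman, "A permutation network," *J. ACM*, vol. 15, 1968.

[5] G. F. Lev, N. Pippenger, and L. G. Valiant, "A fast parallel algorithm for routing in permutation networks," *IEEE Trans. Comput.*, vol. C-30, 1981.

[6] K. E. Batcher, "Sorting networks and their applications," *Proc. AFIPS Spring Joint Comput. Conf.*, 1968.

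[7] M. Ajtai, J. Komlós, and E. Szemerédi, "Sorting in $c\log n$ parallel steps," *Combinatorica*, vol. 3, 1983.

[8] V. Chvátal, "Lecture notes on the new AKS sorting network," Rutgers Univ., Tech. Rep. DCS-TR-294, 1992.

[9] T. Leighton and C. G. Plaxton, "A (fairly) simple circuit that (usually) sorts," *Proc. IEEE FOCS*, 1990.

[10] N. Kahale, T. Leighton, Y. Ma, C. G. Plaxton, T. Suel, and E. Szemerédi, "Lower bounds for sorting networks," *Proc. ACM STOC*, 1995.

[11] S. C. Liew and T. T. Lee, "$N\log N$ dual shuffle-exchange network with error-correcting routing," *IEEE Trans. Commun.*, vol. 42, 1994.

[12] C. Y. Jan and A. Y. Oruç, "Fast self-routing permutation switching on an asymptotically minimum cost network," *IEEE Trans. Comput.*, vol. 42, 1993.

[13] T. H. Szymanski, "Design principles for practical self-routing nonblocking switching networks with $O(N\log N)$ bit-complexity," *IEEE Trans. Comput.*, vol. 46, 1997.

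[14] S. Arora, F. T. Leighton, and B. M. Maggs, "On-line algorithms for path selection in a nonblocking network," *SIAM J. Comput.*, vol. 25, 1996.

[15] C. P. Kruskal and M. Snir, "The performance of multistage interconnection networks for multiprocessors," *IEEE Trans. Comput.*, vol. C-32, 1983.

[16] N. Pippenger and A. C.-C. Yao, "Rearrangeable networks with limited depth," *SIAM J. Algebraic Discrete Methods*, vol. 3, 1982.

[17] J. Radhakrishnan and A. Ta-Shma, "Bounds for dispersers, extractors, and depth-two superconcentrators," *SIAM J. Discrete Math.*, vol. 13, 2000.

[18] L.-S. Peh and W. J. Dally, "Flit-reservation flow control," *Proc. IEEE HPCA*, 2000.

[19] N. Pippenger, "Self-routing superconcentrators," *J. Comput. Syst. Sci.*, vol. 52, 1996.

[20] M. Sipser and D. A. Spielman, "Expander codes," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

[21] P. Feldman, J. Friedman, and N. Pippenger, "Wide-sense nonblocking networks," *SIAM J. Discrete Math.*, vol. 1, 1988.

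[22] B. Beauquier and E. Darrot, "On arbitrary size Waksman networks and their vulnerability," *Parallel Process. Lett.*, vol. 12, 2002.

[23] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.

[24] F. R. K. Chung, R. L. Graham, P. Frankl, and J. B. Shearer, "Some intersection theorems for ordered sets and graphs," *J. Combin. Theory Ser. A*, vol. 43, 1986.

[25] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.
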